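# FORCED CRITICAL p-BIHARMONIC PROBLEMS WITHOUT SOLUTIONS OF ANY SIGN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the clamped problem $\Delta_p^2u=V(x)|u|^{q-2}u+f(x,u)$, where $1<p<N/2$ and $q$ is the critical exponent. It has been stated that a solution exists for every bounded positive weight $V$ and every $f$ of growth less than $p-1$. On every bounded Lipschitz domain we construct smooth functions $V$ and $f=f(x)$, positive almost everywhere, for which there is no weak solution of any sign. If the domain is also star-shaped, a Gaussian weight and a constant $f$ suffice. In high dimensions one can then take $V\equiv1$, with $f$ depending on $u$. Existence does hold when the forcing term is small in $L^{q'}$. On convex domains, smallness in $L^s$ with $s<q'$ does not suffice uniformly over weights lying between two fixed positive constants.

**KEYWORDS:** $p$-biharmonic operator, critical exponent, nonexistence, Pohozaev inequality.

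**AMS Subject Classification:** 35J40, 35B33, 35A01, 35J92.

## 1. INTRODUCTION

This paper concerns the solvability of

$$(\mathcal P)\qquad \Delta_p^2u=V(x)|u|^{q-2}u+f(x,u)\ \text{ in }\Omega,\qquad u\in\mathcal D_0^{2,p}(\Omega).$$

Here $\Omega\subset\mathbb R^N$ is a bounded domain, $1<p<N/2$, $q=Np/(N-2p)$ and $\Delta_p^2u=\Delta(|\Delta u|^{p-2}\Delta u)$. The space $\mathcal D_0^{2,p}(\Omega)$ is the completion of $C_c^\infty(\Omega)$ in the norm $\|\Delta u\|_p$. A prime on an exponent denotes its conjugate.

Ourraoui [3, Theorem 1.1] states that $(\mathcal P)$ has a weak solution whenever $V\in L^\infty(\Omega)$, $V>0$, and $f$ is a Carathéodory function with $f(x,0)\ne0$ and

$$(F)\qquad |f(x,t)|\le C(1+|t|^{r-1}),\qquad 1<r<p.$$

The fixed point argument there uses a radius $R$ with $c_1R^{q-1}+c_2R^{r-1}\le R^{p-1}$, see [3, (2.3)]. Such a radius exists only for small data. The existence theorems of Tarantello [10] for the Laplacian, and of Perera and Ribeiro [4] for nonhomogeneous critical $p$-biharmonic problems, also assume a small forcing term. We ask whether another argument could remove this restriction.

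For the Laplacian, testing with the first eigenfunction excludes positive solutions when the forcing term is large and positive. This says nothing about the other solutions. Indeed, for a subcritical pure power, Bahri [1] proved solvability for a dense set of forcing terms, with no restriction on their size. The identities of Pohozaev [5] and Pucci and Serrin [6] do apply to solutions of any sign, but they are normally used to prove that $u=0$ when $f(x,0)=0$. We know of no earlier example of a forced critical problem of the present kind with no weak solution at all.

**Definition 1.1.** A weak solution of $(\mathcal P)$ is a function $u\in\mathcal D_0^{2,p}(\Omega)$ such that

$$\int_\Omega|\Delta u|^{p-2}\Delta u\,\Delta v=\int_\Omega\big(V|u|^{q-2}u+f(x,u)\big)v\qquad\text{for all }v\in\mathcal D_0^{2,p}(\Omega).$$

Our main result shows that the statement in [3] fails for all admissible $N$ and $p$, whatever the topology of the domain.

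**Theorem 1.1.** *Let $\Omega$ be any bounded Lipschitz domain. There are $V,h\in C^\infty(\overline\Omega)$, both positive outside a closed null set, such that $(\mathcal P)$ with $f=\lambda h(x)$ has no weak solution for any sufficiently large $\lambda$.*

Changing $V$ and $h$ on the null set makes them positive everywhere without changing the problem. On star-shaped domains the weight can be regular and bounded away from zero.

**Theorem 1.2.** *Let $\Omega$ be a bounded Lipschitz domain, star-shaped about $0$.*

*(a) Let $V\in C^1(\overline\Omega)$ satisfy $\min V>0$, $x\cdot\nabla V\le0$ and $\max V>e^q\min V$. There is $h\in C^1(\overline\Omega)$, $h\geq0$, such that $(\mathcal P)$ with $f=\lambda h$ has no weak solution for large $\lambda$.*

*(b) If $V=e^{-\kappa|x|^2}$ with $\kappa$ large, the same holds with $h\equiv1$.*

When $f$ may depend on $u$, the weight can be arbitrarily close to a constant.

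**Theorem 1.3.** *Let $\Omega$ be as in Theorem 1.2.*

*(a) For every nonconstant $V\in C^1(\overline\Omega)$ with $\min V>0$ and $x\cdot\nabla V\le0$, there is a bounded continuous $f$ for which $(\mathcal P)$ has no weak solution.*

*(b) Let $V\equiv1$, $1<r<p$ and $q-1<r\min\{1,p-1\}$. There is a continuous $f$ satisfying $(F)$, with $f(x,0)>0$, for which $(\mathcal P)$ has no weak solution.*

For each $p>1$, an exponent $r$ as in (b) exists in all large dimensions. For $p\geq2$ it exists exactly when $N>2p(p+1)$, so for the bilaplacian when $N\geq13$.

The last theorem gives the existence statement that survives, and shows that its Lebesgue exponent is optimal. Let $S$ be the best constant in $S\|u\|_q^p\le\|\Delta u\|_p^p$.

**Theorem 1.4.** *(a) Let $V\in L^\infty(\Omega)$, and let $f$ be a Carathéodory function with $|f(x,t)|\le h(x)+c|t|^{r-1}$, where $1<r<p$. Problem $(\mathcal P)$ has a weak solution if, for some $R>0$,*

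$$\|V\|_\infty R^{q-1}+c|\Omega|^{1-r/q}R^{r-1}+\|h\|_{q'}\le SR^{p-1}.$$

*(b) There is $\Lambda=\Lambda(N,p)$ with the following property. On every bounded convex domain there are $V_n,f_n\in C^\infty(\overline\Omega)$ with*

$$e^{-q-1}\le V_n\le1,\qquad\|f_n\|_{q'}\le\Lambda,\qquad\|f_n\|_s\to0\quad(1\le s<q'),$$

*such that $(\mathcal P)$ with $V=V_n$ and $f=f_n(x)$ has no weak solution.*

Part (a) is a routine repair of the argument of [3], in line with [4, 10]. We do not decide whether $V$ in Theorem 1.1 can always be bounded away from zero, or whether there are examples with $V\equiv1$ and $f=f(x)$.

The proofs compare two estimates. A Pohozaev inequality bounds every solution from above, while the equation forces solutions to be large as $\lambda\to\infty$. Since boundary regularity cannot be assumed, we first prove a gain of integrability, using the local translations of Savaré [9]. The use of one-sided dilations follows Ros-Oton and Serra [8]; for general flows see Reichel [7].

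We also need the following fact [2, Chapter 10]. On a complete connected Riemannian manifold, the cut locus of a point is a closed null set. The exponential map at that point is a diffeomorphism from a star-shaped open set onto the complement of the cut locus.

## 2. PROOF OF THE MAIN RESULTS

It costs nothing to treat second order equations at the same time. Let $m\in\{1,2\}$, $1<p<N/m$ and $q=Np/(N-mp)$. Put $\mathcal Du=\nabla u$ if $m=1$ and $\mathcal Du=\Delta u$ if $m=2$. On $X=W_0^{m,p}(\Omega)$ define

$$\|u\|=\|\mathcal Du\|_p,\qquad\langle Au,v\rangle=\int|\mathcal Du|^{p-2}\mathcal Du\cdot\mathcal Dv.$$

Functions in $X$ are extended by zero. By the Poincaré and Calderón–Zygmund inequalities, $\|\cdot\|$ is equivalent on $X$ to the norm of $W^{m,p}(\mathbb R^N)$. For Lipschitz $\Omega$, the space $X$ consists of all functions in $W^{m,p}(\mathbb R^N)$ that vanish a.e. outside $\Omega$.

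**Remark 2.1.** The proofs of Theorems 1.1, 1.2(a) and 1.3(a) are written for both values of $m$. These results therefore also hold for $-\Delta_pu=V|u|^{q-2}u+f$ with $q=Np/(N-p)$. So does Theorem 1.2(b) when $q>1+2/N$, in particular for the Laplacian.

**Lemma 2.1.** *Let $\Omega$ be bounded and Lipschitz. Let $u\in X$ satisfy $Au=G$, where $|G|\le C(1+|u|^{q-1})$. Then $\nabla u\in L^\tau$ and $|u|^{q-1}\in L^{\tau'}$, where $N/\tau=1+(N-1)/q$.*

*Proof.* Define $s_0=p$ and $s_1=s$ by $N/s_i=N/p-i/q$. Then $p<s<N/m$. By the Calderón–Zygmund and Sobolev inequalities, it suffices to show that $\mathcal Du\in L^s$. Constants in this proof may depend on $u$. Write $\delta_zv=v(\cdot+z)-v$, and set

$$K(t)=\inf\{\|v_0\|_p+t^{1/q}\|v_1\|_s:\ \mathcal Du=v_0+v_1\}.$$

The function $K$ is nondecreasing, $K(2t)\le2K(t)$, and $K(t)\to0$ as $t\to0$.

(1) We have $u=\mathcal N\mathcal Du$, where $\mathcal Nv$ is the Newtonian potential of $v$ if $m=2$, and of $\operatorname{div}v$ if $m=1$. For $0\le\alpha\le1$ and $j\in\{0,1\}$,

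$$\|\mathcal Nv\|_{Nq/(N-j)}\le C\|v\|_{s_j},\qquad\|\delta_z\mathcal Nv\|_\sigma\le C|z|^\alpha\|v\|_{s_j}\quad\text{if }\ \frac N\sigma=\frac{N-j}q+\alpha.$$

The first estimate and the cases $\alpha=0,1$ of the second follow from the Hardy–Littlewood–Sobolev and Calderón–Zygmund inequalities. The other cases follow by interpolation.

For $i,j\in\{0,1\}$, take $\alpha=((q-1)i+j)/q$. Hölder's inequality gives

$$\int|\mathcal Nv_i|^{q-1}|\delta_z\mathcal Nv_j|\le C\big(|z|^{i/q}\|v_i\|_{s_i}\big)^{q-1}|z|^{j/q}\|v_j\|_{s_j}.$$

Summing over $i,j$ and minimizing over decompositions, we obtain

$$\int_\Omega|G||\delta_zu|\le C\big(|z|+K(|z|)^q\big).\tag{2.1}$$

(2) Let $w=|\mathcal Du|^{p/2}$. Each point of $\overline\Omega$ is the centre of a ball $B$ with the following property. There are a cutoff $0\le\zeta\le1$, equal to $1$ on $2B$, and an open cone of directions, such that $u^z=u+\zeta\delta_zu\in X$ for all small $z$ in the cone. In $L^p$,

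$$\mathcal Du^z=(1-\zeta)\mathcal Du+\zeta\,\mathcal Du(\cdot+z)+O(|z|).$$

Convexity therefore yields

$$\|u^z\|^p-\|u\|^p\le\int\zeta\,\delta_z(|\mathcal Du|^p)+C|z|\le C|z|.$$

Now integrate the elementary inequality

$$\tfrac1p|b|^p-\tfrac1p|a|^p-|a|^{p-2}a\cdot(b-a)\geq c\big(|b|^{p/2}-|a|^{p/2}\big)^2$$

with $a=\mathcal Du$ and $b=\mathcal Du^z$. By the equation and (2.1), $\int_{2B}|\delta_zw|^2\le C(|z|+K(|z|)^q)$.

Every vector $z$ is a difference of two vectors of the cone of length at most $C|z|$. A finite covering of $\overline\Omega$ thus gives

$$\|\delta_zw\|_2^2\le C\big(|z|+K(|z|)^q\big)\tag{2.2}$$

for small $z$, and hence for all $z$ after enlarging $C$.

(3) Let $\phi_j$ be a standard mollifier at scale $2^{-j}$, and let $w_j=\phi_j*w$. Put

$$\beta=\frac p{2q}<\frac12,\qquad k_j=K(2^{-j})^{p/2},\qquad e_j=2^{-j/2}+k_j^{q/p},\qquad T_j=\sum_{i=0}^j2^{\beta i}e_i\geq1.$$

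By (2.2), $\|w-w_j\|_2\le Ce_j$. We have

$$w_j-w_{j-1}=\phi_j*(w-w_{j-1})-\phi_{j-1}*(w-w_j),$$

and $N(\frac12-\frac p{2s})=\beta$. So Young's convolution inequality gives $\|w_j\|_{2s/p}\le CT_j$.

Let $v_1$ be the part of $\mathcal Du$ on $\{w\le2w_j\}$, and let $v_0$ be the rest. Then $|v_1|^{p/2}\le2w_j$ and $|v_0|^{p/2}\le2|w-w_j|$. It follows that $k_j\le C2^{-\beta j}T_j$, and so

$$T_j-T_{j-1}\le\varepsilon_jT_j,\qquad\varepsilon_j=2^{(\beta-1/2)j}+Ck_j^{q/p-1}\to0.$$

Hence $T_j=2^{o(j)}$, and $k_j$ decays geometrically. Then $\sum\varepsilon_j<\infty$, so $T_j$ is bounded. Thus $w\in L^{2s/p}$, which means that $\mathcal Du\in L^s$. □

**Lemma 2.2.** *Let $\Omega,u,G$ be as in Lemma 2.1. Suppose that the flow $\Phi_t$ of $Y\in C_c^\infty(\mathbb R^N,\mathbb R^N)$ satisfies $\Phi_{-t}(\Omega)\subset\Omega$ for $t\geq0$, and that $DY$ is the identity on an open set $O$. Then*

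$$\int_\Omega G\Big(Y\cdot\nabla u+\frac1q\,u\operatorname{div}Y\Big)\le E_O(u):=C_Y\sum_{j=0}^m\int_{\Omega\setminus O}|D^ju|^p,$$

*where $C_Y$ depends only on $Y,N,p$.*

*Proof.* For $t>0$, the function $u_t=(\det D\Phi_t)^{1/q}\,u\circ\Phi_t$ belongs to $X$. By convexity,

$$\int_\Omega G\,(u_t-u)\le\tfrac1p\big(\|u_t\|^p-\|u\|^p\big).$$

Divide by $t$ and let $t\downarrow0$. By Lemma 2.1, $G\in L^{\tau'}(\Omega)$ and $(u_t-u)/t\to Y\cdot\nabla u+\frac1qu\operatorname{div}Y$ in $L^\tau$.

On the right, the substitution $y=\Phi_t(x)$ gives

$$\|u_t\|^p=\int\Big|\sum_{|\alpha|\le m}a_\alpha(t,y)\,\partial^\alpha u(y)\Big|^pdy,$$

with smooth coefficients. For $y\in O$ and small $t$, the flow is locally a dilation. Since $N/q=N/p-m$, it follows that $\partial_ta_\alpha(0,y)=0$ on $O$. Differentiation under the integral completes the proof. □

Lemma 2.1 also justifies integration by parts. If $H\in C^1(\mathbb R)$, $H(0)=0$ and $|H'(t)|\le C(1+|t|^{q-1})$, then $H(u)\in W^{1,1}(\mathbb R^N)$. Hence, for $a\in C^1(\overline\Omega)$,

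$$\int aH'(u)\,Y\cdot\nabla u=-\int\operatorname{div}(aY)\,H(u).\tag{2.3}$$

Given $V,h\in C^1(\overline\Omega)$, we write

$$W=-Y\cdot\nabla V,\qquad g=Y\cdot\nabla h+\frac1{q'}\,h\operatorname{div}Y.$$

By Lemma 2.2 and (2.3), every solution of $Au=V|u|^{q-2}u+\lambda h$ satisfies

$$\frac1q\int_\Omega W|u|^q\le\lambda\int_\Omega gu+E_O(u).\tag{2.4}$$

**Lemma 2.3.** *Let $\zeta:\mathbb R^N\to[0,1]$ be smooth, with $\nabla\zeta$ compactly supported. If $u\in X$ and $Au=G\in L^{q'}(\Omega)$, then*

$$\|\zeta^2u\|^p\le C\int_{\Omega\cap\{\zeta>0\}}\big(|Gu|+|u|^p\big),$$

*where $C$ depends only on $\zeta,N,p$.*

*Proof.* Test the equation with $\zeta^{2p}u$. For $m=1$, Young's inequality gives the result. For $m=2$, Young's inequality and the Calderón–Zygmund inequality for $\zeta^2u$ give

$$\|\zeta^2D^2u\|_p^p\le C\int_{\Omega\cap\{\zeta>0\}}\big(|Gu|+|u|^p\big)+C\|\zeta\nabla u\|_p^p.$$

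On a ball of radius $\rho$ we have $\|\nabla u\|_p\le C(\rho\|D^2u\|_p+\rho^{-1}\|u\|_p)$. Apply this to a Besicovitch covering of $\{\zeta>0\}$ by balls $B(x,\varepsilon\zeta(x))$, with $\varepsilon$ small. This gives

$$\|\zeta\nabla u\|_p\le C\varepsilon\|\zeta^2D^2u\|_p+C\varepsilon^{-1}\|u\|_{L^p(\{\zeta>0\})},$$

and the lemma follows by absorption. □

**Lemma 2.4.** *Let $\lambda_n\to\infty$. Let $u_n\in W_0^{m,p}(\Omega_n)$ solve $Au_n=\lambda_nG_n\in L^{q'}(\Omega_n)$, where the bounded domains $\Omega_n$ contain a fixed open set $\omega$. Put $v_n=\lambda_n^{-1/(q-1)}u_n$. If $(v_n)$ is bounded in $L^q_{loc}(\omega)$ and $(G_n)$ in $L^{q'}_{loc}(\omega)$, then $G_n\to0$ in distributions on $\omega$.*

*Proof.* By Lemma 2.3, the integral of $|\mathcal Du_n|^p$ over any compact subset of $\omega$ is $O(\lambda_n^{q'})$. So for $\varphi\in C_c^\infty(\omega)$,

$$\int G_n\varphi=\lambda_n^{-1}\langle Au_n,\varphi\rangle=O\big(\lambda_n^{q'/p'-1}\big).$$

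This tends to zero because $q'<p'$. □

We shall combine this lemma with weak lower semicontinuity. Suppose that $V>0$ and $W\geq0$ are continuous on $\omega$, that $(v_n)$ is bounded in $L^q_{loc}(\omega)$, and that $V|v_n|^{q-2}v_n+h\to0$ in distributions. Then $|v_n|^{q-2}v_n\rightharpoonup-h/V$ in $L^{q'}_{loc}(\omega)$, and therefore

$$\liminf_{n\to\infty}\int_\omega W|v_n|^q\geq\int_\omega W\,|h/V|^{q'}.\tag{2.5}$$

**Proof of Theorem 1.1.**

(1) *A decomposition of the domain.* Near a boundary point, choose coordinates and a box $Q=(-a,a)^{N-1}\times(-2b,2b)$ such that

$$\Omega\cap2Q=\{(\bar x,x_N)\in2Q:\ x_N<\varphi(\bar x)\},\qquad\varphi(0)=b,$$

where $\varphi$ is $L$-Lipschitz. Take $a$ so small that $L|\bar x|\le b/4$ on $2Q$. Then $3b/4\le\varphi\le5b/4$ and $\varphi(t\bar x)\geq t\varphi(\bar x)$ for $0\le t\le1$. So $\Omega\cap Q$ is star-shaped about $0$.

The set $\Omega\setminus\overline Q$ is connected, because each of its components meets the connected set $\Omega\cap(2Q\setminus\overline Q)$. Give it a complete Riemannian metric which is Euclidean near a point $x_1$. Let $U$ be the complement in it of the cut locus of $x_1$. The disjoint open sets $Q$ and $U$ cover $\Omega$ up to a null set.

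Define $Y_0=x$ on $Q$. On $U$, let $Y_0$ be the image of the radial vector field under the exponential map at $x_1$. Fix $\rho>0$ such that $\overline B(0,4\rho)\subset\Omega\cap Q$, $\overline B(x_1,4\rho)\subset U$, and $Y_0=x-x_1$ on the second ball.

(2) *The forcing term and the vector field.* Put

$$h_1(x)=|x|^{-N/q'}\chi(x/|x|)\,\psi(|x|)\,\xi(x_N),$$

where $\chi,\psi,\xi$ are smooth and nonnegative, and:

- $\psi=0$ on $[0,\rho]$ and $\psi=1$ on $[2\rho,\infty)$;
- $\xi=1$ on $(-\infty,5b/4]$ and $\xi=0$ on $[3b/2,\infty)$;
- $\chi\not\equiv0$ is supported so close to $(0,\dots,0,1)$ that $h_1\in C_c^\infty(Q)$.

Let $\Sigma=\operatorname{supp}h_1\cup\overline B(0,3\rho)\cup\overline B(x_1,3\rho)$. Choose an open set $O$ with $\Sigma\subset O\Subset Q\cup B(x_1,4\rho)$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ on $\Sigma$ and $1-\zeta\in C_c^\infty(O)$.

Let $(\eta_k)$ be a locally finite partition of unity on $Q\cup U$ with compact supports, and set $Y=\sum_kc_k\eta_kY_0$. Take $c_k=1$ for the finitely many supports that meet $\overline O$. Take the other $c_k>0$ so small that the series converges in $C^\infty(\mathbb R^N)$.

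Then $Y=Y_0$ on $O$, and $Y=0$ outside $Q\cup U$. Backward orbits in $Q$ run along rays to $0$. Backward orbits in $U$ stay in $U$ and tend to $x_1$. Hence Lemma 2.2 applies to $Y$ and $O$.

(3) *The weight.* Let $\vartheta(t)=\exp(-1/(\rho^2-t^2))$ for $0\le t<\rho$, and $\vartheta(t)=0$ for $t\geq\rho$. Put $\theta(x)=\vartheta(|x|)+\vartheta(|x-x_1|)$. For $\kappa\geq1$, define

$$V=c_\kappa\int_0^\infty e^{-\kappa t-t^2}\,\theta\circ\Phi_{-t}\,dt.$$

The derivatives of $\Phi_{-t}$ of each order grow at most exponentially in $t$, so $V\in C^\infty(\mathbb R^N)$. The function $V$ is positive exactly on $Q\cup U$, and it is radial and decreasing on $B(0,3\rho)$. We choose $c_\kappa>0$ so that $V=1$ on $\{|x|=2\rho\}$.

We have

$$W=c_\kappa\int_0^\infty e^{-\kappa t-t^2}\,\partial_t(\theta\circ\Phi_{-t})\,dt.$$

Along each nonstationary backward orbit, $\theta$ is nondecreasing and not constant. So $W>0$ on $(Q\cup U)\setminus\{0,x_1\}$, and $W=0$ elsewhere. Integration by parts in $t$ gives

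$$W\geq\kappa V\quad\text{wherever }\theta=0.\tag{2.6}$$

Finally, set $h=h_1+\varepsilon W^2$ with $\varepsilon>0$.

(4) *An upper bound for all solutions.* Let $u$ be a solution, and put $I=\int W|u|^q$. Below, $C$ is independent of $\kappa,\varepsilon,\lambda,u$, while $C_\kappa$ may also depend on $\kappa$.

On $\Omega\cap Q\cap\{|x|>2\rho\}$ the function $h_1$ is homogeneous of degree $-N/q'$, and $Y=x$ near its support. Therefore, in $\Omega$,

$$|g|\le C\,\mathbf 1_{\{\rho\le|x|\le2\rho\}}+C_\kappa\varepsilon W.$$

On this annulus $W\geq\kappa$. Also $\zeta=1$ near $\mathbb R^N\setminus O$. So (2.4) and Hölder's inequality give

$$I\le(C+C_\kappa\varepsilon)\lambda I^{1/q}+C\|\zeta^2u\|^p.\tag{2.7}$$

On $\{\zeta>0\}$ we have $h_1=0$ and $V\le W/\kappa$. Lemma 2.3 yields

$$\|\zeta^2u\|^p\le\frac C\kappa I+C_\kappa\varepsilon\lambda I^{1/q}+C\int_{\{\zeta>0\}}|u|^p.\tag{2.8}$$

For all small $\delta>0$, depending on $\kappa$, we have $W\geq\delta$ on $\{0<\zeta<1\}$. Hence

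$$\int_{\{\zeta>0\}}|u|^p\le|\Omega\cap\{W<\delta\}|^{1-p/q}\,\|\zeta^2u\|_q^p+C(I/\delta)^{p/q}.$$

Since $W>0$ a.e. in $\Omega$, the measure appearing here tends to zero with $\delta$. By the Sobolev inequality, the first term can be absorbed in the left side of (2.8). Substituting in (2.7), we find

$$I\le\frac C\kappa I+(C+C_\kappa\varepsilon)\lambda I^{1/q}+C_\kappa I^{p/q}.$$

Take $\kappa\geq2C$, and then $\varepsilon\le1/C_\kappa$. Young's inequality gives

$$I\le C_0\lambda^{q'}+C_\kappa,\tag{2.9}$$

where $C_0$ does not depend on $\kappa$.

(5) *The contradiction.* Suppose that solutions $u_n$ exist for some sequence $\lambda_n\to\infty$. Let $\omega=\{2\rho<|x|<3\rho\}$, where $0<V\le1$. By (2.9), Lemma 2.4 applies with $G_n=V|v_n|^{q-2}v_n+h$. From (2.5), (2.6) and (2.9),

$$C_0\geq\int_\omega W(h/V)^{q'}\geq\kappa\int_\omega h_1^{q'}.$$

The last integral is positive and independent of $\kappa$. This is a contradiction if $\kappa$ was chosen large enough. □

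**Proof of Theorem 1.2.** From now on $Y=x$ on a ball about $0$ containing $\overline\Omega$. Then $E_O=0$, $W=-x\cdot\nabla V\geq0$ and $g=x\cdot\nabla h+(N/q')h$. Put $d\mu=W\,dx$ on $\omega=\Omega\cap\{W>0\}$.

(1) *A criterion.* Assume that $g=0$ a.e. in $\Omega\setminus\omega$, and that

$$\Theta:=q\,\|g/W\|_{L^{q'}(\mu)}<\|h/V\|_{L^{q'}(\mu)}.\tag{2.10}$$

Suppose that solutions exist for $\lambda_n\to\infty$. By (2.4), the rescaled solutions satisfy $\|v_n\|_{L^q(\mu)}^{q-1}\le\Theta$. Lemma 2.4 and (2.5) then contradict (2.10). So it is enough to find $h$ satisfying this criterion.

(2) *Part (a).* The function $\ell=\log(V(0)/V)$ is nondecreasing along rays, and $x\cdot\nabla\ell=W/V$. Let $T(e)$ be its supremum on the ray of $\Omega$ with direction $e$. By hypothesis, there is $T_0>q$ such that $T(e)\geq T_0$ on a nonempty open subset of the unit sphere. Take a smooth $\chi\geq0$, $\chi\not\equiv0$, supported in that subset. Put

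$$h=|x|^{-N/q'}\chi(x/|x|)\,V^{1/q}\,\psi(\ell),\tag{2.11}$$

where $\psi\geq0$ is smooth and vanishes near $0$. Then $h\in C^1(\overline\Omega)$ and

$$g=|x|^{-N/q'}\chi(x/|x|)\,V^{-1/q'}\,W\,\big(\psi'(\ell)-\psi(\ell)/q\big).$$

In particular, $|g|\le CW$. Use polar coordinates, with $\ell$ as the variable along each ray. Condition (2.10) becomes

$$\int_{\mathbb S^{N-1}}\chi(e)^{q'}\int_0^{T(e)}\big(\psi^{q'}-|q\psi'-\psi|^{q'}\big)\,d\ell\,de>0.$$

For $\psi(\ell)=\ell$, the inner integral vanishes when $T(e)=q$ and increases strictly afterwards. It is therefore bounded below by a positive constant on $\operatorname{supp}\chi$. We may cut $\psi$ off near $0$, changing it only on $[0,\varepsilon]$ and keeping $\psi'$ uniformly bounded. This changes the inner integral by $O(\varepsilon)$, so (2.10) holds for small $\varepsilon$.

(3) *Part (b).* Here $W=2\kappa|x|^2V$ and $g=N/q'$. Let $\nu_\kappa$ be the probability measure on $\Omega$ proportional to $e^{\kappa|x|^2/(q-1)}dx$. Condition (2.10) reads

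$$\big(N(q-1)\big)^{q'}\int|x|^{-2/(q-1)}\,d\nu_\kappa<(2\kappa)^{q'}\int|x|^2\,d\nu_\kappa.$$

The left integral is finite when $q>1+2/N$, which always holds for $m=2$. It is nonincreasing in $\kappa$, and the right integral is nondecreasing. Indeed, their derivatives are positive multiples of the covariances of the integrands with $|x|^2$. So (2.10) holds for large $\kappa$. □

**Proof of Theorem 1.3.** We use $f$ to imitate a steeper weight $V_1$ on a long range of values of $u$.

(1) *The construction.* In case (a), put $r=1$ and $V_1=V(0)-c(V(0)-V)$. Choose $c\geq1$ so that $0<\min V_1<e^{-q}V(0)$. Let $h$ be given by (2.11) for the weight $V_1$. In case (b), take $V_1=e^{-\kappa|x|^2}$ and $h=1$, as in Theorem 1.2(b).

Write $W_1=-x\cdot\nabla V_1$, $\omega=\Omega\cap\{W_1>0\}$ and $d\mu=W_1\,dx$. In both cases $V_1\le V$, $W_1\geq W$, and the pair $(V_1,h)$ satisfies (2.10).

Moreover, $g/W_1\in L^{r'}(\mu)$. In case (a), this function is bounded. In case (b), the hypothesis gives $r-1>q-p>2/N$, so $W_1^{-1/(r-1)}$ is integrable.

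Define

$$\gamma_M(t)=\operatorname{sgn}(t)\,|t|^{r-1}\min\{|t|,M\}^{q-r},\qquad M=\lambda^{1/(q-1)},$$

$$f(x,t)=\lambda h(x)-\big(V(x)-V_1(x)\big)\gamma_{M^2}(t).$$

For each $\lambda$, this function is continuous. It is bounded in case (a), and satisfies $(F)$ with $f(x,0)=\lambda$ in case (b).

Suppose that solutions $u$ exist along a sequence $\lambda\to\infty$, whose index we omit. With $v=u/M$ we have

$$Au=\lambda G,\qquad G=V|v|^{q-2}v-(V-V_1)\gamma_M(v)+h.$$

(2) *The upper bound.* The quotient $\gamma_M(t)/t^{q-1}$ is nonincreasing for $t>0$. So the primitive of $\gamma_M$ vanishing at $0$ is at least $t\gamma_M(t)/q$. Lemma 2.2 and (2.3) now give

$$\int W|v|^q+\int(W_1-W)\,v\gamma_M(v)\le q\int gv.\tag{2.12}$$

Write $v=\tilde v+\hat v$, where $\tilde v=v\mathbf 1_{\{|v|\le M\}}$. Then

$$\|\tilde v\|_{L^q(\mu)}^q+M^{q-r}\|\hat v\|_{L^r(\mu)}^r\le\Theta\|\tilde v\|_{L^q(\mu)}+C\|\hat v\|_{L^r(\mu)}.$$

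Since $\sup_{t\geq0}(Ct-\frac12M^{q-r}t^r)\to0$, it follows that

$$\limsup\|\tilde v\|_{L^q(\mu)}^{q-1}\le\Theta,\qquad\|\hat v\|_{L^r(\mu)}\to0.\tag{2.13}$$

We claim that $|\hat v|^{q-1}\to0$ in $L^1_{loc}(\omega)$, and that $G\to0$ in distributions on $\omega$. Granting this, $V_1|\tilde v|^{q-2}\tilde v+h\to0$ in distributions. Then (2.5) and (2.13) contradict (2.10), and the theorem follows.

(3) *The claim in case (a).* By (2.12) and (2.13), $\int W|v|^q$ is bounded. Since $W_1=cW$, the functions $v$ are bounded in $L^q_{loc}(\omega)$. The claim follows from $|\hat v|^{q-1}\le|v|^q/M$ and Lemma 2.4.

(4) *The claim in case (b).* Here $m=2$ and

$$\sigma:=\frac r{q-1}>\max\{1,p'-1\}.$$

The assertion about $\hat v$ follows from (2.13). Fix a ball $B=B(x_0,R)\Subset\omega$. By (2.13), $G$ is bounded in $L^\sigma(B)$, and $z=\lambda^{-1/(p-1)}u$ tends to $0$ in $L^1(B)$.

The function $w=|\Delta z|^{p-2}\Delta z$ satisfies $\Delta w=G$. Write $w=P+H$, where $P$ is the Newtonian potential of $G\mathbf 1_B$ and $H\in L^{p'}(B)$ is harmonic. The functions $P$ form a relatively compact set in $L^\sigma(B)$.

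Let $\eta=(R^2-|x-x_0|^2)_+$, and fix an integer $k$ with $k-2>(k+N)/p'$. Put $J=(\int\eta^k|H|^{p'})^{1/p'}$. The interior estimates for harmonic functions give

$$|D^jH|\le CJ\,\eta^{-j-(k+N)/p'},\qquad j=0,1,2.$$

So $\eta^kH$, extended by zero, has $C^2$ norm at most $CJ$. Multiply $\Delta z=|w|^{p'-2}w$ by this function and integrate. Using

$$|w|^{p'-2}wH\geq c|H|^{p'}-C|P|^{p'-1}|H|,$$

we obtain

$$J^{p'}\le CJ\int_B\big(|z|+|P|^{p'-1}\big).$$

Thus $J$ is bounded, and the functions $w$ are relatively compact in $L^\sigma_{loc}(B)$. If $w\to w_\infty$ along a subsequence, then $\Delta z\to|w_\infty|^{p'-2}w_\infty$ in $L^1_{loc}(B)$. As $z\to0$, we must have $w_\infty=0$. Hence $G=\Delta w\to0$ in distributions. □

**Proof of Theorem 1.4.**

(a) Let $F_k(x,t)$ be the truncation of $V|t|^{q-2}t+f(x,t)$ at the levels $\pm k$. If $Au=G$, then $S\|u\|_q^{p-1}\le\|G\|_{q'}$. So, by the hypothesis, the map $v\mapsto A^{-1}F_k(\cdot,v)$ sends the closed ball of radius $R$ in $L^q(\Omega)$ into itself.

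This map is continuous and compact, because $A^{-1}:X^*\to X$ is continuous and $L^\infty(\Omega)$ embeds compactly in $X^*$. Schauder's theorem provides fixed points $u_k$, which are bounded in $X$.

Along a subsequence, $u_k\to u$ weakly in $X$ and a.e. Hence $F_k(\cdot,u_k)\rightharpoonup V|u|^{q-2}u+f(\cdot,u)$ in $L^{q'}$. The functions $w_k=|\Delta u_k|^{p-2}\Delta u_k$ are bounded in $L^{p'}$, and $\Delta w_k$ is bounded in $L^{q'}$. By interior elliptic estimates, a further subsequence of $(w_k)$ converges a.e.

It follows that $\Delta u_k\to\Delta u$ a.e. and that $w_k\rightharpoonup|\Delta u|^{p-2}\Delta u$ in $L^{p'}$. So $u$ is a weak solution.

(b) Fix a smooth, radially nonincreasing $V$ on $\mathbb R^N$ with $V(0)=1$ and $V=e^{-q-1}$ for $|x|\geq1/2$. Define $h$ on $\mathbb R^N$ by (2.11), with $\chi$ supported in $\{e\in\mathbb S^{N-1}:e_N>1/2\}$. Both $W$ and $g$ vanish outside $B(0,1/2)$. So (2.10) is the same inequality for all bounded convex domains containing $B(0,1)$.

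Lemma 2.4 allows the domain to vary with $n$. Step (1) of the proof of Theorem 1.2 therefore gives a single $\lambda=\lambda(N,p)$ for which there is no solution on any of these domains.

Now let $\Omega$ be bounded and convex. Choose $x_n\in\Omega$ with $d_n=\operatorname{dist}(x_n,\partial\Omega)\to0$. For a suitable rotation $\mathcal R_n$, the substitution $y=\mathcal R_n(x-x_n)/d_n$ maps $\Omega$ onto a convex domain $\Omega_n$ with

$$B(0,1)\subset\Omega_n\subset\{y_N<1\}.$$

On $\Omega_n$, the function $h$ vanishes outside $B(0,2)$. Put

$$V_n(x)=V(y),\qquad f_n(x)=d_n^{-N/q'}\lambda h(y).$$

If $u$ solved $(\mathcal P)$ with these data, then $y\mapsto d_n^{N/q}u(x)$ would solve the problem on $\Omega_n$ with data $V$ and $\lambda h$. This is impossible. Finally,

$$\|f_n\|_s\le\lambda\,\|h\|_{L^s(B(0,2))}\,d_n^{N/s-N/q'},$$

which is bounded by a constant $\Lambda(N,p)$ for $s=q'$ and tends to zero for $s<q'$. □
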